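# On the Convergence Rates of Repeated Sequential Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Balas's sequential convexification when the disjunctive program is not facial and the passes through its disjunctions are repeated. We consider feasible programs over a polytope in $\mathbb R^n$ with finitely many polyhedral disjunctions. We prove that the distance to the convex hull after $k$ passes is either $O(\rho^k)$ for some $\rho<1$, or exactly of order $k^{-\beta}$ for an integer $\beta$ between $1$ and $n/2$. An explicit invariant, the stalling depth, determines the case and the exponent. Every such exponent is attained by a semi-continuous program. Next, we prove geometric error bounds for programs whose feasible points are all vertices of the hull, and for the optimal value when the optimal solution is unique. We also prove such a bound for the iterated split closures of a rational polytope containing a mixed integer point. Finally, we apply these results to parametric cuts for two-stage stochastic disjunctive programs. All constants depend on the instance.

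## 1. Introduction

The object of this paper is the feasible set of a disjunctive program (DP),

$$S:=P\cap D_1\cap\dots\cap D_m\subseteq\mathbb R^n, \tag{1}$$

where we assume that

(i) $P$ is a polytope,

(ii) each disjunction $D_i$ is a union of finitely many polyhedra, called its terms,

(iii) $S$ is non-empty.

We intersect every term with $P$ and discard the empty ones, so that $D_i\subseteq P$. Let $H:=\operatorname{conv}(S)$. A *step* of sequential convexification replaces a relaxation $Q$ by $T_i(Q):=\operatorname{conv}(Q\cap D_i)$, and a *pass* makes one step for each disjunction. The relaxation and its error after $k$ passes are given by

$$P^0:=P,\qquad P^{k+1}:=T_m\cdots T_1(P^k),\qquad e_k:=\max_{z\in P^k}\operatorname{dist}(z,H). \tag{2}$$

Equivalently, $e_k$ is the largest gap left by $P^k$ over all linear objectives of unit norm.

Bansal and Mehrotra [6] apply this approach to two-stage stochastic disjunctive programs (TSS-DPs). There $z=(x,y(\omega))$ consists of the first stage variables and the recourse variables of one scenario. Their Algorithm 2 derives parametric cuts from one disjunction at a time, and its convergence theorem assumes facial disjunctions. They also study semi-continuous programs (SCPs), whose disjunctions are generally not facial. For these they multiply out the disjunctions, which creates exponentially many terms. This suggests the following question. *If a given non-facial program, such as an SCP, is convexified one disjunction at a time and the passes are repeated, at what rates can the error decrease, and what decides the rate?*

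Balas [4] shows that one pass suffices for facial DPs, and Balas et al. [5] give necessary and sufficient conditions for sequential convexifiability. For bounded general integer variables, Owen and Mehrotra [14] show that repeated variable disjunctions give the hull in the limit, although finitely many rounds may not suffice. Cook et al. [9] show that even split closures need not terminate. Del Pia and Weismantel [11] prove that split closures of rational polyhedra converge, and Averkov [3] studies convergence for more general closures. Basu et al. [7] and Del Pia [10] give characterizations of finite rank when all splits are available. Finite convergence can also be restored by a tree of disjunctions [8] or by binarization [1]. These works concern whether the hull is reached or approached. We are not aware of an earlier classification of the rates at which individual instances approach it.

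We show that the rates are quantized (Theorem 1). Under (i)–(iii), either $e_k=O(\rho^k)$ for some $\rho<1$, or $e_k$ has exactly one of the orders

$$k^{-1},\ k^{-2},\ \dots,\ k^{-\lfloor n/2\rfloor}.$$

Rates such as $k^{-3/2}$, $k^{-2}\log k$ or $e^{-\sqrt k}$ therefore never occur. Each listed order is attained by an SCP over a simplex (Theorem 2). A polynomial rate requires a feasible point that is not a vertex of $H$ (Corollary 1). These are the points that the definition of a super-facial set in [6] excludes. For rational polytopes with a mixed integer point, our criterion also strengthens the convergence of split closures [11, 14] to a geometric bound (Theorem 3).

**Organization of this paper:** Section 2 defines the stalling depth and states the main theorem. Section 3 collects the tools, and Section 4 proves the theorem. Section 5 treats SCPs and split closures. Section 6 treats unique optimal solutions and TSS-DPs, and Section 7 concludes.

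## 2. Stalling depth of a disjunctive program

We begin with an example in which a small change in the data changes the rate.

**Example 1.** Let $P$ be the triangle with vertices $(0,2)$, $(2,0)$ and $(\frac12,\frac12)$. Require $y_1,y_2\in\{0\}\cup[l,2]$, where $1\le l<2$. Then $H$ is the edge $y_1+y_2=2$.

After each step the relaxation is a triangle with base $H$. At its apex, the variable just convexified equals $l$ and $y_1+y_2=2-\delta$ for some $\delta>0$. The next step moves the apex along an edge until the other variable equals $l$, and so replaces $\delta$ by $(2-l)\delta/(l+\delta)$. Thus the procedure never terminates. If $l>1$, the error decreases geometrically. If $l=1$, each step adds one to $1/\delta$, and $e_k=\Theta(1/k)$.

Fix a description $H=\{z:s_j(z)\ge0,\ j=1,\dots,N\}$ by affine functions, writing equations as pairs of inequalities. Scale the $s_j$ so that $|s_j|\le1$ on $P$. We write $\ell'$ for the linear part of an affine function $\ell$. Since $H$ is bounded, the $s_j'$ have no common zero other than the origin.

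The *initial term* of a polynomial in $t$ is its non-zero term of lowest degree, including the coefficient. That degree is its *order*, denoted by $\operatorname{ord}$. The zero polynomial has initial term $0$ and order $\infty$.

**Definition 1.** A *stalling family* consists of polynomial curves $u_1,\dots,u_m:\mathbb R\to\mathbb R^n$ such that

- (S1) $u_i(t)\in D_i$ for all small $t>0$;
- (S2) for each $j$, the polynomials $s_j(u_1),\dots,s_j(u_m)$ have the same initial term;
- (S3) at least one of these initial terms has a negative coefficient.

The *depth* of the family is the least order of an initial term with a negative coefficient. The *stalling depth* $\beta$ of the DP is the least depth of a stalling family, and $\beta=\infty$ if there is none.

In words, each curve satisfies one disjunction, all of them leave $H$, and the inequalities of $H$ cannot distinguish them to leading order.

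Polynomials have constant sign for small $t>0$, so each $u_i$ eventually stays in one term of $D_i$. By (S2), all curves start at the same point $\bar z$. The sets $D_i$ are closed, so $\bar z\in S$. Hence every stalling family has depth at least one.

**Example 1** (continued). For $l=1$, the curves $u_1=(1,1-t)$ and $u_2=(1-t,1)$ form a stalling family of depth one.

**Theorem 1.** *Assume (i)–(iii).*

*(a) If $\beta<\infty$, then $1\le\beta\le n/2$, and there is $C>0$ such that $C^{-1}k^{-\beta}\le e_k\le Ck^{-\beta}$ for all $k\ge1$.*

*(b) If $\beta=\infty$, then there are $C>0$ and $\rho\in(0,1)$ such that $e_k\le C\rho^k$ for all $k\ge 0$.*

In particular, $\beta$ does not depend on the description of $H$, and the order of the disjunctions does not affect which case occurs.

**Remark 1.** Let $T(Q):=\bigcap_iT_i(Q)$ be the closure with respect to all disjunctions. Then $T^m(Q)\subseteq T_m\cdots T_1(Q)\subseteq T(Q)$ for convex $Q$. Hence Theorem 1 also holds for iterated closures.

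**Remark 2.** For rational data, $\beta$ is computable. By Theorem 1 and Lemma 1 below, curves of degree at most $n/2$ suffice. Fix a term for each curve, and fix the order and sign of each relevant inequality along it. Then (S1)–(S3) become linear equations and strict linear inequalities in the coefficients of the curves.

## 3. Background and auxiliary lemmas

Hoffman's theorem [13] states that the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities. Put

$$d(z):=\max\{0,-s_1(z),\dots,-s_N(z)\},\qquad \varepsilon_k:=\max_{z\in P^k}d(z).$$

Then $e_k$ and $\varepsilon_k$ agree up to constant factors, and we work with $\varepsilon_k$.

**Lemma 1.** *Let $b\ge0$ be an integer, and let $u,u_1,\dots,u_m$ be polynomial curves such that (S1) holds. Suppose that some $s_j(u)$ has a negative initial term of order at most $b$, and that*

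$$\operatorname{ord}\big(s_j(u_i)-s_j(u)\big)>\min\{\operatorname{ord}s_j(u),\,b\}\quad\text{for all } i,j. \tag{3}$$

*Then deleting all powers of $t$ above $t^b$ from $u_1,\dots,u_m$ gives a stalling family of depth at most $b$.*

**Proof.** Consider any affine function along a curve. The deletion preserves its initial term if the order is at most $b$, and otherwise makes it identically zero. Applied to the inequalities of the terms, this gives (S1). If $\operatorname{ord}s_j(u)\le b$, then by (3) every $s_j(u_i)$ has the initial term of $s_j(u)$. Otherwise every $s_j(u_i)$ becomes zero. This gives (S2) and (S3). ∎

Taking $u=u_1$ shows that a stalling family of depth $b$ may be assumed to have degree at most $b$. We then call it *reduced*.

The next two lemmas convert sequences of points into curves. Given vectors $V_0,\dots,V_L$ and an affine function $\ell$, consider the list $\ell(V_0),\ell'(V_1),\dots,\ell'(V_L)$. Its first non-zero entry is the *leading entry* of $\ell$, and $h(\ell)\in\{0,\dots,L\}$ is the position of that entry. If there is no such entry, $\ell$ vanishes identically in both lemmas.

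**Lemma 2.** *Let $0=\nu_0\le\nu_1\le\dots\le\nu_L$ be integers, and let $\mathcal L$ be a finite set of affine functions. For small $\kappa>0$, put $U(t):=V_0+\sum_{h\ge1}\kappa^ht^{\nu_h}V_h$. Then for each $\ell\in\mathcal L$ with a leading entry, $\ell(U)$ has order $\nu_{h(\ell)}$, and its initial coefficient has the sign of that entry.*

**Proof.** No power below $t^{\nu_{h(\ell)}}$ occurs. The coefficient of this power is $\kappa^{h(\ell)}(\text{leading entry}+O(\kappa))$. ∎

The following decomposition is standard; compare the jets of [12].

**Lemma 3.** *Every bounded sequence of vectors has a subsequence of the form $V_0+\sum_{h=1}^Lr_hV_h$. Here the $V_h$ are fixed, and the $r_h$ are positive sequences with $r_0:=1$ and $r_h=o(r_{h-1})$. Along this subsequence, an affine function $\ell$ with a leading entry is asymptotic to $r_{h(\ell)}$ times that entry.*

**Proof.** Pass to a convergent subsequence and subtract its limit $V_0$. If the remainder is zero infinitely often, restrict to those indices and stop. Otherwise pass to a subsequence on which its direction converges to a unit vector $V_1$, and let $r_1$ be its component along $V_1$. The new remainder is orthogonal to $V_1$ and is $o(r_1)$. Repeat in the orthogonal complement. The last assertion is immediate. ∎

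Finally, we represent points of iterated convex hulls by martingales, as Aumann and Hart [2] do for bi-convex sets. Let $M$ be the total number of terms.

**Lemma 4.** *Each $z\in P^{k+K}$ is the starting point of a martingale $Y_0,\dots,Y_K$ in $P^k$, on a finite probability space, with the following property. For every norm, with $\delta(\cdot):=\sum_i\operatorname{dist}(\cdot,D_i)$ measured in that norm, and every stopping time $\sigma\le K$,*

$$\mathbb E\sum_{l=\sigma+1}^K\delta(Y_l)\le M\,\mathbb E\|Y_K-Y_\sigma\|. \tag{4}$$

**Proof.** A point of $T_i(Q)$ is the mean of finitely many points of $Q\cap D_i$. Undoing the last $Km$ steps in this way gives a martingale $Z_0=z,Z_1,\dots,Z_{Km}$ in $P^k$. Put $Y_l:=Z_{lm}$, and let $\mathcal F_l$ be generated by $Z_0,\dots,Z_{lm}$.

Let $\varphi_i$ be the sum of the distances to the terms of $D_i$. Each of these distances is convex, and $\varphi:=\sum_i\varphi_i$ is $M$-Lipschitz.

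Fix $i$ and $l\ge1$. There is a deterministic index $r$ with $(l-1)m<r\le lm$ and $Z_r\in D_i$. Condition on $Z_0,\dots,Z_r$, and let $R$ be a term of $D_i$ containing $Z_r$. From $Z_r$ to $Y_l$, the distance to $R$ rises from zero to at least $\operatorname{dist}(Y_l,D_i)$. By Jensen's inequality, the other summands of $\varphi_i$ do not decrease in expectation. Nor does $\varphi_i$ decrease in expectation from $Y_{l-1}$ to $Z_r$. Summing over $i$ gives

$$\mathbb E[\delta(Y_l)\mid\mathcal F_{l-1}]\le\mathbb E[\varphi(Y_l)-\varphi(Y_{l-1})\mid\mathcal F_{l-1}].$$

Multiply by the indicator of $\{\sigma<l\}\in\mathcal F_{l-1}$, sum over $l$, and take expectations. The left side of (4) is then at most $\mathbb E[\varphi(Y_K)-\varphi(Y_\sigma)]$, which proves (4). ∎

## 4. Convergence rates of sequential convexification

Theorem 1 follows from Propositions 1–4.

### 4.1 Lower bound from a stalling family

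As in the proofs of infinite rank in [7, 9], we keep a point outside $H$ by mixing it with points of $H$. A stalling family allows this at a small loss per step.

**Proposition 1.** *If $\beta<\infty$, then after any sequence of $r$ steps the relaxation contains a point $z$ with $d(z)=\Omega(r^{-\beta})$. In particular, $\varepsilon_k=\Omega(k^{-\beta})$.*

**Proof.** Take a reduced family of depth $\beta$. Each $j$ is of one of two kinds:

- $s_j(u_i(t))=c_jt^{o_j}(1+O(t))$ for all $i$, with $c_j>0$ and $o_j<\beta$;
- $s_j(u_i(t))=c_jt^\beta$ for all $i$.

Some $j$ of the second kind has $c_j<0$. Choose $A,t_0>0$ such that (S1) holds on $(0,t_0]$ and

$$\frac{s_j(u_{i'}(t'))}{t'^{\,o_j}}\ \ge\ \frac1{1+At}\cdot\frac{s_j(u_i(t))}{t^{o_j}}\ >\ 0$$

for all $j$ of the first kind, all $i,i'$, and $0<t'\le t\le t_0$. Put $t':=t/(1+At)$ and $\lambda:=(t'/t)^\beta<1$. Then

$$s_j(u_{i'}(t'))\ge\lambda\,s_j(u_i(t))\quad\text{for all } j. \tag{5}$$

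For the first kind this follows from $o_j+1\le\beta$, and for the second kind equality holds.

By (5), the point $(u_{i'}(t')-\lambda u_i(t))/(1-\lambda)$ lies in $H$. Thus $u_{i'}(t')\in\operatorname{conv}(H\cup\{u_i(t)\})\cap D_{i'}$. Consequently, if a convex set $Q\supseteq H$ contains $u_i(t)$, then $T_{i'}(Q)$ contains $u_{i'}(t')$.

Start from $u_1(t_0)\in P$, and note that $1/t'=1/t+A$. After $r$ steps the relaxation contains some $u_i(t)$ with $t=(1/t_0+Ar)^{-1}$. At this point $d=\Omega(t^\beta)$. ∎

### 4.2 Matching upper bound

**Proposition 2.** *Let $b\ge1$ be an integer. If no stalling family has depth less than $b$, then $\varepsilon_k=O(k^{-b})$.*

**Proof.** Suppose that $k^b\varepsilon_k$ is unbounded. Since $\varepsilon_k$ is non-increasing, $k^b\varepsilon_k$ is also unbounded along the powers of two. Considering its record values there, we obtain a sequence $K\to\infty$ with $\varepsilon_{2K}\ge2^{-b}\varepsilon_K$ and $K^b\varepsilon_K\to\infty$. Put

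$$\tau:=\varepsilon_K^{1/b}\in(0,1],\qquad\theta:=2^{-b-1},$$

so that $K\tau\to\infty$. We construct a stalling family of depth less than $b$.

*Step 1: a point close to every disjunction.* Apply Lemma 4 to a maximizer of $d$ over $P^{2K}$, obtaining $Y_0,\dots,Y_K$ in $P^K$. We have $d(Y_l)\le\tau^b$, and convexity gives $\mathbb E\,d(Y_l)\ge2\theta\tau^b$. Hence

$$\Pr[d(Y_l)\ge\theta\tau^b]\ge\theta\quad\text{for each } l. \tag{6}$$

For each of the $B:=(b+1)^N$ vectors $a\in\{0,\dots,b\}^N$, define a region and a norm by

$$R_a:=\{z:|s_j(z)|\le\tau^{a_j}\text{ for all }j\},\qquad \|w\|_a:=\sum_j|s_j'(w)|/\tau^{a_j}.$$

Let $\delta_a$ be the function $\delta$ of Lemma 4 for this norm. Let $\sigma_a$ be the first $l$ with $Y_l\in R_a$, or $K$ if there is none.

On $P^K$ we have $|s_j|\le s_j+2\tau^b$. Hence, on the event $\sigma_a<K$,

$$\mathbb E\big[\,|s_j(Y_K)|\ \big|\ \mathcal F_{\sigma_a}\big]\le s_j(Y_{\sigma_a})+2\tau^b\le3\tau^{a_j}.$$

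It follows that $\mathbb E\|Y_K-Y_{\sigma_a}\|_a\le4N$, and (4) gives

$$\mathbb E\sum_{l=1}^K\ \sum_{a:\ \sigma_a<l}\delta_a(Y_l)\le4BMN. \tag{7}$$

Choose $l$ uniformly from $\{1,\dots,K\}$, independently of the martingale. The probability that $l=\sigma_a$ for some $a$ is at most $B/K$, which is below $\theta/3$ for large $K$. Put $C:=12BMN/\theta$. By Markov's inequality, the inner sum in (7) exceeds $C/K$ with probability at most $\theta/3$. By (6), some outcome $z=Y_l$ avoids both events and satisfies $d(z)\ge\theta\tau^b$.

For this $z$, let $a_j$ be the largest integer in $\{0,\dots,b\}$ with $|s_j(z)|\le\tau^{a_j}$. Then $z\in R_a$, so $\sigma_a<l$ and $\delta_a(z)\le C/K$. Therefore there are points $z_i\in D_i$ and an index $j_0$ such that

$$s_{j_0}(z)\le-\theta\tau^b,\qquad |s_j(z_i)-s_j(z)|\le\frac CK\,\tau^{a_j}=o(\tau^{a_j+1})\quad\text{for all }i,j. \tag{8}$$

*Step 2: from points to curves.* Pass to a subsequence on which $a$, $j_0$, and a term containing each $z_i$ are fixed. Apply Lemma 3 to the vectors $(z,z_1,\dots,z_m)$. Put $\nu_0:=0$. For $h\ge1$, let $\nu_h$ be the largest $\nu\in\{0,\dots,b\}$ with $r_h=o(\tau^\nu)$. These integers are non-decreasing.

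Let $\mathcal L$ consist of the inequalities of the fixed terms at the $z_i$, the functions $s_j(z)$, and the differences $s_j(z_i)-s_j(z)$. Lemma 2 gives curves $U=(u,u_1,\dots,u_m)$. For $\ell\in\mathcal L$, the initial coefficient of $\ell(U)$ has the eventual sign of $\ell$ along the sequence. Moreover, for $1\le\nu\le b$,

$$\operatorname{ord}\ell(U)\ge\nu\iff\ell=o(\tau^\nu)\text{ along the sequence}. \tag{9}$$

Thus (S1) holds. By (8) and (9), $s_{j_0}(u)$ has a negative initial term of order at most $b-1$.

Fix $j$, and put $\nu:=\min\{\operatorname{ord}s_j(u),b-1\}$. Then $a_j\ge\nu$: this is trivial if $\nu=0$, and follows from (9) otherwise. By (8), $s_j(z_i)-s_j(z)=o(\tau^{\nu+1})$. By (9), $\operatorname{ord}(s_j(u_i)-s_j(u))>\nu$. Lemma 1 now gives a stalling family of depth at most $b-1$, a contradiction. ∎

### 4.3 Geometric convergence without stalling

**Proposition 3.** *If $\beta=\infty$, then $\varepsilon_k=O(\rho^k)$ for some $\rho<1$.*

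**Proof.** Put $\bar s_j:=s_j+2d$, so that $d\le\bar s_j\le3$ on $P$. We claim that there is $\eta>0$ such that every $z\in P\setminus H$ has an index $i$ with

$$\max_j\frac{|s_j(z')-s_j(z)|}{\bar s_j(z)}\ge\eta\quad\text{for all } z'\in D_i. \tag{10}$$

Suppose not. Then there is a sequence of tuples $(z,z_1,\dots,z_m)$, with $z\in P\setminus H$ and $z_i\in D_i$, along which $s_j(z_i)-s_j(z)=o(\bar s_j(z))$ for all $i,j$. Pass to a subsequence on which the terms are fixed and $d(z)=-s_{j_0}(z)$ for a fixed $j_0$. Apply Lemmas 3 and 2 with $\nu_h:=h$ and with $\mathcal L$ as in the preceding proof.

For the resulting curves, $s_{j_0}(u)$ has a negative initial term, say of order $b$. Since $s_j(z_i)-s_j(z)=o(|s_j(z)|+|s_{j_0}(z)|)$, condition (3) holds. Lemma 1 gives a stalling family. This contradiction proves the claim.

Now define

$$\Psi:=\frac{d^{\,2N+1}}{\bar s_1\cdots\bar s_N}\ \text{ on }P\setminus H,\qquad\Psi:=0\ \text{ on }H.$$

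Then $3^{-N}d^{\,2N+1}\le\Psi\le1$. We show that each pass reduces the supremum of $\Psi$ by a constant factor.

Let $z\in P^{k+1}\setminus H$, and choose $i$ as in (10). Since $P^{k+1}\subseteq T_i(P^k)$, we have $z=\mathbb EZ$ for a finitely supported random point $Z$ of $P^k\cap D_i$. Put

$$\xi:=\frac{d(Z)}{d(z)},\qquad\xi_0:=\frac{\Psi(Z)}{\Psi(z)},\qquad\xi_j:=\frac{\bar s_j(Z)}{\bar s_j(z)}\quad(j=1,\dots,N).$$

Then $\xi=(\xi_0\xi_1\cdots\xi_N)^{1/(2N+1)}$, also when $Z\in H$. Consider

$$\Delta:=\xi_0+\xi_1+\dots+\xi_N+N-(2N+1)\xi$$

as a function of $(\xi_0,\dots,\xi_N)\in\mathbb R_+^{N+1}$. It is continuous and convex. Apply the arithmetic–geometric mean inequality to $\xi_0,\dots,\xi_N$ and $N$ ones. It shows that $\Delta\ge0$, with equality only at $(1,\dots,1)$. By convexity, $\Delta$ is bounded away from zero outside any neighborhood of that point.

We have $|s_j(Z)-s_j(z)|/\bar s_j(z)\le|\xi_j-1|+2|\xi-1|$. Hence (10) implies $\Delta\ge\gamma$, where $\gamma>0$ depends only on $\eta$ and $N$.

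Since $d$ is convex, $\mathbb E\xi=1+\mu$ with $\mu\ge0$. Since $s_j$ is affine, $\mathbb E\xi_j=1+2\mu\,d(z)/\bar s_j(z)\le1+2\mu$ for $j\ge1$. Therefore

$$\mathbb E\xi_0\ge\gamma+(2N+1)(1+\mu)-N(1+2\mu)-N\ge1+\gamma.$$

Thus $\sup_{P^{k+1}}\Psi\le(1+\gamma)^{-1}\sup_{P^k}\Psi$, and $\varepsilon_k^{2N+1}\le3^N(1+\gamma)^{-k}$. ∎

### 4.4 Bounding the depth by the dimension

Write a reduced family of depth $b$ as $u_i(t)=\bar z+\sum_{a=1}^bt^av_{i,a}$. Let $o_j$ be the common order of the polynomials $s_j(u_i)$, and put

$$\Lambda_a:=\{w: s_j'(w)=0\text{ for all }j\text{ with }o_j>a\}.$$

Then $\{0\}=\Lambda_{-1}\subseteq\Lambda_0\subseteq\Lambda_1\subseteq\cdots$. Condition (S2) gives

$$v_{i,a}\in\Lambda_a,\qquad v_{i,a}-v_{1,a}\in\Lambda_{a-1}\qquad(1\le a\le b). \tag{11}$$

**Proposition 4.** *If $\beta<\infty$, then $n\ge2\beta$.*

**Proof.** We first claim that for every reduced family of depth $\beta$ and every $0\le a<\beta$, there is an $i$ with

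$$v_{i,a+1}-v_{1,a+1}\notin\Lambda_{a-1}. \tag{12}$$

Suppose this fails for some $a$. Whenever $o_j$ is finite, $s_j(u_i)-s_j(u_1)$ has order greater than $o_j$. If $o_j=a$, the failure of (12) shows that this order is even greater than $a+1$.

Apply Lemma 2 to the coefficient vectors of $(u_1,\dots,u_m)$, with $\nu_h:=h$ for $h\le a$ and $\nu_h:=h-1$ for $h>a$. Let $\mathcal L$ consist of the inequalities of the terms containing the curves, the $s_j(u_1)$, and the differences above. Signs are preserved, and only the orders $a$ and $a+1$ are merged. Each non-zero difference therefore still has higher order than the corresponding $s_j(u_1)$. The new curves form a stalling family of depth $\beta-1$, which is impossible. This proves the claim.

By (11) and (12), $\Lambda_a\ne\Lambda_{a-1}$ for $0\le a<\beta$. In particular, $\dim\Lambda_0\ge1$.

Let $1\le a<\beta$. Since $\Lambda_a\neq\Lambda_{a-1}$, some $j$ has $o_j=a$, and hence $v_{i,a}\in\Lambda_a\setminus\Lambda_{a-1}$ for all $i$. Suppose that $\dim\Lambda_a=\dim\Lambda_{a-1}+1$. Then there are scalars $\mu_i$, with $\mu_1=0$, such that

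$$v_{i,a+1}-\mu_iv_{i,a}-v_{1,a+1}\in\Lambda_{a-1}.$$

Replace $v_{i,a+1}$ by $v_{i,a+1}-\mu_iv_{i,a}$. This alters $\ell(u_i)$ only if $\ell'(v_{i,a})\ne0$, and then $\ell(u_i)$ has order at most $a$. So no affine function changes its initial term. The result is a reduced family of depth $\beta$ that violates the claim. Hence $\dim\Lambda_a\ge\dim\Lambda_{a-1}+2$.

Finally, some $j$ has $o_j=\beta$, so $\Lambda_{\beta-1}\ne\mathbb R^n$. Altogether, $n\ge1+2(\beta-1)+1=2\beta$. ∎

**Corollary 1.** *Assume (i)–(iii). If every point of $S$ is a vertex of $H$, then $e_k=O(\rho^k)$ for some $\rho<1$.*

**Proof.** Suppose that $\beta<\infty$, and take a reduced family of depth $\beta$. The preceding proof gives a non-zero $w\in\Lambda_0$. Every inequality tight at $\bar z\in S$ has $o_j>0$, so it is constant along $w$. Hence $\bar z$ is not a vertex, a contradiction. Now apply Theorem 1(b). ∎

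A super-facial set in [6] is a facial set all of whose points are vertices of its hull. Corollary 1 shows that the second requirement alone gives a geometric rate. Example 1 with $l>1$ shows that it does not give finite convergence.

## 5. Semi-continuous and mixed integer programs

### 5.1 SCPs attaining every exponent

**Theorem 2.** *For every integer $b\ge1$ there is a simplex $P\subseteq[0,2]^{2b}$ such that the disjunctions $y_i\in\{0\}\cup[1,2]$, $i=1,\dots,2b$, give $e_k=\Theta(k^{-b})$. The same holds for the disjunctions $y_i\in\{0,1,2\}$.*

**Proof.** Take a simplex with barycentric coordinates $\lambda_a^+,\lambda_a^-$ $(0\le a<b)$ and $\mu$. Put $r_a:=\lambda_a^++\lambda_a^-$ for $a<b$, and $r_b:=\mu/2$. Define

$$y_a^\pm:=1\pm(\lambda_a^+-\lambda_a^-)-r_{a+1}\qquad(0\le a<b).$$

These $2b$ functions determine $r_1,\dots,r_b$ and the differences $\lambda_a^+-\lambda_a^-$, and hence all barycentric coordinates. They therefore identify the simplex with a simplex $P\subseteq[0,2]^{2b}$. The following argument applies to both kinds of disjunction.

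The vertices with $\mu=0$ have integer $y$, so they are feasible. If $\mu>0$, then all $y_a^\pm$ are positive and $y_{b-1}^++y_{b-1}^-=2-\mu<2$, so the point is infeasible. Thus $H$ is the facet $\mu=0$. We describe it by $\lambda_a^\pm\ge0$, $\mu\ge0$ and $-\mu\ge0$.

Consider any stalling family, and let $u_a^\pm$ be its curve for the disjunction on $y_a^\pm$. Only $-\mu\ge0$ can be violated in $P$, so $\mu>0$ on all curves for small $t>0$. Hence $y_a^+(u_a^+)\ge1$ and $y_a^-(u_a^-)\ge1$. Adding these inequalities gives

$$r_{a+1}(u_a^+)+r_{a+1}(u_a^-)\le\big[\lambda_a^+(u_a^+)-\lambda_a^+(u_a^-)\big]-\big[\lambda_a^-(u_a^+)-\lambda_a^-(u_a^-)\big].$$

By (S2) and non-negativity, each $r_a$ has the same order on all curves. For $a<b$, this order is $\min\{\operatorname{ord}\lambda_a^+,\operatorname{ord}\lambda_a^-\}$. By (S2), the right side above has order at least $\operatorname{ord}r_a+1$. Both summands on the left are non-negative, so $\operatorname{ord}r_{a+1}\ge\operatorname{ord}r_a+1$. The depth is therefore $\operatorname{ord}r_b\ge b$.

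Conversely, set $r_a:=t^a$ for $1\le a\le b$, and choose $r_0$ so that the barycentric coordinates sum to one. On $u_a^\pm$, set $\lambda_a^+-\lambda_a^-:=\pm t^{a+1}$, and set $\lambda_h^+=\lambda_h^-$ for $h\ne a$. Then $y_a^\pm=1$ on $u_a^\pm$. On every curve, $\lambda_h^\pm$ has initial term $t^h/2$ and $\mu=2t^b$. This is a stalling family of depth $b$. Hence $\beta=b$, and Theorem 1 applies. ∎

Adding variables fixed at zero gives examples in every dimension $n\ge2b$. The range of exponents in Theorem 1 is therefore exact.

### 5.2 Split closures

Theorem 2 shows that integer variables can converge at a polynomial rate when they are convexified one at a time. General splits never behave this way.

Write $z=(x,y)\in\mathbb R^p\times\mathbb R^{n-p}$. The *split* $(\pi,\pi_0)\in\mathbb Z^p\times\mathbb Z$ is the disjunction $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$. The *split closure* of $Q$ is the intersection of the sets $\operatorname{conv}(Q\cap D)$ over all splits $D$. Below, $\pi$ acts on the $x$-part of a vector.

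**Theorem 3.** *Let $P$ be a rational polytope with $S:=P\cap(\mathbb Z^p\times\mathbb R^{n-p})\neq\emptyset$. Then some finite list of splits defines $S$ within $P$ and has no stalling family. Consequently, the $k$-th split closure of $P$ lies within distance $O(\rho^k)$ of $\operatorname{conv}(S)$ for some $\rho<1$.*

**Proof.** The hull $H$ is rational, so we may choose rational $s_j$. For each $J\subseteq\{1,\dots,N\}$, the vectors $\pi$ that vanish on $\{w:s_j'(w)=0,\ j\in J\}$ form a rational subspace of $\mathbb R^p$. Choose an integer basis of it. Let $\Pi$ consist of all these bases and the unit vectors. Take the splits $(\pi,\pi_0)$ with $\pi\in\Pi$ and $|\pi_0|\le1+\max_P|\pi x|$. They define $S$ within $P$.

Suppose that there is a reduced stalling family of depth $b$, and use the notation of Section 4.4. Fix $1\le a\le b$, and let $\pi$ belong to the basis associated with $\Lambda_{a-1}$. By (11),

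$$\pi(u_i(t)-\bar z)=t^a\,\pi v_{1,a}+O(t^{a+1})\quad\text{for all } i.$$

The number $\pi\bar z$ is an integer. For small $t>0$, the left side is non-positive on the curve for the split $(\pi,\pi\bar z)$, and non-negative on the curve for $(\pi,\pi\bar z-1)$. Hence $\pi v_{1,a}=0$. This holds for the whole basis, so some $w_a\in\Lambda_{a-1}$ has the same $x$-part as $v_{1,a}$.

The curve $u^*(t):=\bar z+\sum_{a=1}^bt^a(v_{1,a}-w_a)$ has a constant integer $x$-part. Since $s_j'(w_a)=0$ for $a\le o_j$, each $s_j(u^*)$ has the same initial term as $s_j(u_1)$. Thus $u^*(t)\notin H$ for small $t>0$.

On the other hand, $s_j(u^*(t))\ge2^{-b}s_j(u_1(2t))$ for all $j$ and small $t>0$. If $o_j<b$, this follows by comparing the positive initial terms. Otherwise equality holds. As with (5), we conclude that $u^*(t)\in\operatorname{conv}(H\cup\{u_1(2t)\})\subseteq P$. Then $u^*(t)\in S\setminus H$, a contradiction.

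The last assertion follows from Theorem 1(b) and Remark 1. ∎

## 6. Unique optimal solutions and TSS-DPs

Algorithm 2 of [6] is presented under the assumption that there are no alternative optimal solutions. We show that uniqueness gives a geometric bound on the optimal value, whatever the stalling depth.

**Theorem 4.** *Assume (i)–(iii), and suppose that $c^Tz$ has a unique minimizer $z^*$ over $S$. Then $c^Tz^*-\min_{z\in P^k}c^Tz=O(\rho^k)$ for some $\rho<1$.*

**Proof.** Put $f(z):=c^T(z-z^*)$, and use the Euclidean norm. Checking the vertices of $H$ gives $C_1>0$ with $\|z-z^*\|\le C_1f(z)$ on $H$. Projecting onto $H$ then gives $C_2>0$ with

$$\|z-z^*\|\le C_1f(z)+C_2\operatorname{dist}(z,H)\quad\text{for all } z. \tag{13}$$

There is also $C_3>0$ with $\operatorname{dist}(\cdot,S)\le C_3\,\delta(\cdot)$ on $P$. To see this, choose a nearest term of each $D_i$. If these terms have a common point, apply Hoffman's theorem. Otherwise the sum of the distances to them is bounded away from zero on $P$.

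Let $\alpha_k:=\max_{z\in P^k}\big(\|z-z^*\|-2C_1f(z)\big)\ge0$, and fix an integer $K\ge4MC_2C_3$. For $z\in P^{k+K}$, apply Lemma 4 with $\sigma=0$. By convexity,

$$\operatorname{dist}(z,H)\le\frac{C_3}K\sum_{l=1}^K\mathbb E\,\delta(Y_l)\le\frac{2MC_3}K\,\mathbb E\|Y_K-z^*\|\le\frac{\alpha_k+2C_1f(z)}{2C_2}.$$

Substituting into (13) gives $\alpha_{k+K}\le\alpha_k/2$. Since $-2C_1f\le\alpha_k$ on $P^k$, the result follows. ∎

Now consider one scenario $\omega$ of a TSS-DP with a finite first stage set $X$. Let $S$ be its set of feasible pairs $(x,y)$, written in the form (1) with $P$ bounded. The condition $x\in X$ is included among the disjunctions. The recourse value and the bound supplied by $k$ passes of parametric cuts are

$$Q(\omega,x):=\min\{g(\omega)^Ty:(x,y)\in S\},\qquad Q_k(\omega,x):=\min\{g(\omega)^Ty:(x,y)\in P^k\}.$$

**Corollary 2.** *In this setting, let $\hat x$ be a vertex of $\operatorname{conv}(X)$ at which the second stage program has a unique optimal solution. Then $0\le Q(\omega,\hat x)-Q_k(\omega,\hat x)=O(\rho^k)$ for some $\rho<1$.*

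**Proof.** Let $\hat y$ be that solution, and choose $\pi$ such that $\hat x$ is the only minimizer of $\pi^Tx$ over $X$. Since $X$ is finite and $y$ is bounded, $(\hat x,\hat y)$ is the only minimizer of $A\pi^Tx+g(\omega)^Ty$ over $S$ when $A$ is large. The gap of $P^k$ for this objective bounds $Q(\omega,\hat x)-Q_k(\omega,\hat x)$ from above. Apply Theorem 4. ∎

**Example 1** (continued). The vertex assumption cannot be dropped. Take $l=1$, regard $y_1$ as a first stage variable $x\in\{0,1,2\}$, and minimize $y_2$. The relaxations are the same triangles as before. At $x=1$ the only feasible recourse is $y_2=1$, yet $Q(\omega,1)-Q_k(\omega,1)=\Theta(1/k)$.

**Remark 3.** A cut derived from the current relaxation and one disjunction is no stronger than a full step. Hence, if $\beta<\infty$, Proposition 1 shows that any $r$ such cuts leave a distance of $\Omega(r^{-\beta})$ to the hull, whatever the selection rule. Our upper bounds concern full steps. They do not bound the number of iterations of an algorithm that adds one cut at a time.

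## 7. Conclusion

We classified the convergence rates of repeated sequential convexification for bounded, feasible DPs. The error is either geometrically small or of exact order $k^{-\beta}$, where the stalling depth $\beta$ is an integer between $1$ and $n/2$. Semi-continuous programs attain all these exponents. We also obtained geometric bounds for split closures of rational polytopes with a mixed integer point, for objectives with a unique optimal solution, and for recourse values with a unique optimum at vertices of a finite first stage set. We did not treat unbounded relaxations, estimate the constants, or classify the rates for a single objective with several optimal solutions.

## References

[1] M. Aprile, M. Conforti, and M. Di Summa. Binary extended formulations and sequential convexification. arXiv:2106.00354, 2021.

[2] R. J. Aumann and S. Hart. Bi-convexity and bi-martingales. *Israel Journal of Mathematics*, 54:159–180, 1986.

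[3] G. Averkov. On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526, 2011.

[4] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[5] E. Balas, J. M. Tama, and J. Tind. Sequential convexification in reverse convex and disjunctive programming. *Mathematical Programming*, 44:337–350, 1989.

[6] M. Bansal and S. Mehrotra. On solving general two-stage stochastic programs. Preprint, Northwestern University, 2015.

[7] A. Basu, G. Cornuéjols, and F. Margot. Intersection cuts with infinite split rank. *Mathematics of Operations Research*, 37:21–40, 2012.

[8] B. Chen, S. Küçükyavuz, and S. Sen. Finite disjunctive programming characterizations for general mixed-integer linear programs. *Operations Research*, 59:202–210, 2011.

[9] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Mathematical Programming*, 47:155–174, 1990.

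[10] A. Del Pia. On the rank of disjunctive cuts. *Mathematics of Operations Research*, 37:372–378, 2012.

[11] A. Del Pia and R. Weismantel. On convergence in mixed integer programming. *Mathematical Programming*, 135:397–412, 2012.

[12] M. Gopalkrishnan, E. Miller, and A. Shiu. A geometric approach to the global attractor conjecture. *SIAM Journal on Applied Dynamical Systems*, 13:758–797, 2014.

[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[14] J. H. Owen and S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming*, 89:437–448, 2001.
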